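\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ts}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Convergence Analysis of Policy Iteration for Scalar Discounted Linear-Quadratic Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zaman, Zhang, Miehling, and Ba\c{s}ar gave a policy iteration algorithm for a scalar, discrete-time, linear-quadratic mean-field game with state coefficient $a$ and discount factor $\gamma\in(0,1)$. Their convergence proof solves a general tracking problem, bounds its co-state and cost, and applies a fixed-point theorem. We give a self-contained proof that needs none of these steps. At an equilibrium the tracking error has mean zero, so the mean control obeys a one-step recursion, and the mean-field is geometric with ratio $a$ or $1/(\gamma a)$. It follows that the algorithm converges geometrically whenever $|a|<1$ or $|a|>1/\gamma$. For $a\ge0$, the hypothesis and the rate are exactly the original ones. For $a<0$, the original theorem needs a correction, and we show that its conclusion fails in every nontrivial case that our proof does not cover.
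\end{abstract}

\section{Introduction}

Mean-field games (MFGs) \cite{HMC,LL} make large multi-agent systems tractable by letting one generic agent respond to the population as a whole. A \emph{mean-field equilibrium} (MFE) arises when this response reproduces the population behavior that prompted it. In linear-quadratic MFGs (LQ-MFGs), studied in continuous time in \cite{HCM} and in discrete time in \cite{MB}, the agent pays for its control effort and for its distance from the population mean.

Zaman, Zhang, Miehling, and Ba\c{s}ar \cite{ZZMB} introduced a policy iteration algorithm for the scalar discounted game in discrete time. Their main result \cite[Thm.~2]{ZZMB} asserts that the iterates approximate the equilibrium mean-field uniformly in time. The proof starts from the best response to an \emph{arbitrary} bounded trajectory. It imports the finite-horizon tracking solution, passes to a steady state, bounds a backward co-state using Riccati stability theory, and estimates second moments to bound the cost. Banach's theorem then supplies the equilibrium.

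We know of no other proof of this result, and the closest later works take the same route. For vector-valued, average-cost games under stronger contraction assumptions, \cite{ZZMB2,AZB} show that the equilibrium mean-field has linear dynamics. They substitute a geometric sequence into the update operator, as we also do, and obtain its ratio from a second application of Banach's theorem. In continuous time, a discounted consensus game is solved explicitly in \cite{NCMH}, and \cite{CH} replaces contraction by an invariant subspace decomposition of the state and co-state system. The scalar Example~1 of \cite{CH}, with unit tracking gain, has eigenvalues that do not depend on the cost weights, which parallels our Theorem~\ref{thm:mfe}.

Our starting point is that best responses to arbitrary trajectories are not needed. At an equilibrium the agent tracks \emph{its own mean}, so a deterministic change of control has no first-order effect on the tracking cost. The resulting Euler equation involves only $a$ and $\gamma$, and can be solved by inspection. The tools are classical: Euler equations with a pair of roots whose product is $1/\gamma$ \cite{Sargent}, and completion of the square for the regulator \cite{Astrom}. From \cite{ZZMB} we keep, and reprove, three short steps: the sup-norm estimate for the update, the preservation of geometric tails, and the analysis of the stopping test.

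\vspace{5pt}
\noindent\textbf{Contribution.}
(\textbf{1}) We prove the convergence theorem for $|a|<1$ or $\gamma|a|>1$, with the equilibrium in closed form. The proof uses no co-state, no solution of the general tracking problem, no fixed-point theorem, and no cited result. (\textbf{2}) For $a\ge0$, we show that this condition is equivalent to the assumption of \cite{ZZMB}, and we recover the same rate, iteration bound, and stopping guarantee. (\textbf{3}) For $a<0$, the assumption of \cite{ZZMB} admits further parameters. We show that for these the theorem is false unless the algorithm starts at the equilibrium. Our proof therefore covers every nontrivial case in which the theorem is true.

\vspace{5pt}
\noindent\textbf{Outline.}
Section~\ref{sec:model} states the model and Section~\ref{sec:mfe} finds its equilibrium. Section~\ref{sec:alg} gives the convergence theorem and its limits. Section~\ref{sec:num} lists exact examples and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

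\section{Linear Quadratic Mean-Field Game Model}
\label{sec:model}

We use the infinite-population model of \cite{ZZMB}. The generic agent has the scalar state
\begin{equation}
z_{t+1}=az_t+bu_t+\omega_t,\qquad t\ge0,
\end{equation}
where $a\in\RR$ and $b\ne0$. The initial state has mean $\nu_0$ and finite variance $\sigma_0^2$. The noises $\omega_t\sim\mathcal N(0,\sigma_w^2)$ are independent of each other and of $z_0$. A control law $\mu$ chooses each $u_t$ as a measurable function of $(z_0,u_0,\ldots,u_{t-1},z_t)$. Against a deterministic trajectory $x\in\ell^\infty$, it costs
\begin{equation}
J(\mu,x)=\sum_{t\ge0}\gamma^t\,\EE_\mu\big[c_z(z_t-x_t)^2+c_uu_t^2\big],
\end{equation}
where $c_z,c_u>0$ and $0<\gamma<1$.\footnote{The model in \cite{ZZMB} also lists $\gamma=0$, but its assumption and algorithm use formulas that divide by $\gamma$.}

\begin{definition}\label{def:mfe}
A pair $(\mu,x)$ with $x\in\ell^\infty$ is an MFE if $\mu$ minimizes $J(\cdot,x)$ and $\EE_\mu z_t=x_t$ for all $t$.
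\end{definition}

Laws that generate almost surely equal controls are identified. In \cite{ZZMB}, consistency is also written as $x_0=\nu_0$ and $x_{t+1}=ax_t+b\mu_t(x_t)$. This is the same condition, because optimal laws are affine feedbacks (see the remark in the Appendix).

\section{MFE Characterization}
\label{sec:mfe}

Let $p$ be the positive solution of the Riccati equation
\begin{equation}\label{eq:riccati}
p=c_z+\gamma a^2\theta p,\qquad \theta:=\frac{c_u}{c_u+\gamma b^2p}.
\end{equation}
There is exactly one, since clearing the denominator gives a quadratic whose roots have negative product. Note that $0<\theta<1$. Put
\begin{gather}
g_p:=\frac{-\gamma b}{c_u+\gamma b^2p},\qquad h_p:=a(1+bpg_p)=a\theta,\nonumber\\
\kappa:=-c_zbg_p=(1-\theta)\frac{c_z}{p}=(1-\theta)(1-\gamma a^2\theta).\label{eq:kappa}
\end{gather}
Here $p$, $g_p$, and $h_p$ are the constants of \cite{ZZMB}. Since $\kappa>0$, we have $(\gamma h_p)^2\le\gamma a^2\theta<1$.

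The following lemma is the main step. It tests a trajectory through the open-loop control that generates it.

\begin{lemma}\label{lem:euler}
Let $x\in\ell^\infty$ with $x_0=\nu_0$, and put $v_t:=(x_{t+1}-ax_t)/b$. Then $x$ is the mean-field of an MFE if and only if
\begin{equation}\label{eq:euler}
v_t=\gamma a\,v_{t+1}\qquad\text{for all }t\ge0.
\end{equation}
In that case the unique optimal control is $u_t=v_t+apg_p(z_t-x_t)$.
\end{lemma}

Solving \eqref{eq:euler} gives the equilibrium.

\begin{theorem}\label{thm:mfe}
Define
\[
\bar z^*_t:=\nu_0\rho^t,\qquad
\rho:=\begin{cases}a&\text{if }\gamma|a|<1,\\ 1/(\gamma a)&\text{if }\gamma|a|\ge1.\end{cases}
\]
If $1<|a|<1/\gamma$ and $\nu_0\ne0$, there is no MFE. In all other cases there is exactly one, and its mean-field is $\bar z^*$.
\end{theorem}

\section{Approximate Computation of the MFE}
\label{sec:alg}

\subsection{Properties of the Mean-Field Update Operator}

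The algorithm executes the update \cite[Eq.~(12)]{ZZMB}, which we take as the definition of $\Ts:\ell^\infty\to\ell^\infty$. Namely, $(\Ts x)_0:=\nu_0$ and
\begin{equation}\label{eq:T}
(\Ts x)_{t+1}:=h_px_t+\kappa\sum_{s\ge0}(\gamma h_p)^sx_{t+1+s}.
\end{equation}
Two constants will be compared:
\[
T_p:=|h_p|+\frac{\kappa}{1-\gamma h_p},\qquad
L_p:=|h_p|+\frac{\kappa}{1-\gamma|h_p|}.
\]
Both are positive. They are equal if $a\ge0$, and $T_p<L_p$ if $a<0$. The hypothesis of \cite{ZZMB} is the following.

\begin{assumption}\label{asm}
$T_p<1$.
\end{assumption}

Following \cite{ZZMB}, call $x$ \emph{$\tau$-latent with ratio $r$} if $x_{t+1}=rx_t$ for all $t\ge\tau$.

\begin{lemma}\label{lem:T}
For $x,x'\in\ell^\infty$, we have $\|\Ts x-\Ts x'\|_\infty\le L_p\|x-x'\|_\infty$. If $x$ is $\tau$-latent with ratio $r\in[-1,1]$, then $(\Ts x)_{t+1}=\varphi(r)x_t$ for all $t\ge\tau$, where
\begin{equation}\label{eq:phi}
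\varphi(r):=h_p+\frac{\kappa r}{1-\gamma h_pr}
=r-\theta\,\frac{(r-a)(1-\gamma ar)}{1-\gamma h_pr}.
\end{equation}
In particular, $\Ts x$ is $(\tau+1)$-latent with ratio $r$.
\end{lemma}

The factorization in \eqref{eq:phi} is used twice. At $r=\rho$ it shows that $\Ts$ fixes $\bar z^*$, and at $r=\pm1$ it decides whether $L_p<1$.

\subsection{Convergence of the Policy Iteration Algorithm}

Fix $r\in[-1,1]$ and a tolerance $\varepsilon_s>0$. Algorithm~1 of \cite{ZZMB} starts from $\bar z^{(0)}_t=\nu_0r^t$. Its $k$th iterate is stored as the entries $\bar z^{(k)}_0,\ldots,\bar z^{(k)}_k$ and is continued with ratio $r$. The next iterate is given by $\bar z^{(k+1)}_0=\nu_0$ and, for $0\le t\le k$,
\begin{multline}\label{eq:alg}
\bar z^{(k+1)}_{t+1}=h_p\bar z^{(k)}_t+\kappa\sum_{s=0}^{k-t-1}(\gamma h_p)^s\bar z^{(k)}_{t+1+s}\\
+\kappa\,\frac{(\gamma h_p)^{k-t}\,r\,\bar z^{(k)}_k}{1-\gamma h_pr}.
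\end{multline}
This recursion defines $\bar z^{(k)}$ for every $k\ge0$. The algorithm returns the first iterate with $k\ge1$ and
\begin{equation}\label{eq:stop}
\Delta_k:=\max_{0\le t\le k}\big|\bar z^{(k)}_t-\bar z^{(k-1)}_t\big|\le\varepsilon_s\frac{1-L_p}{L_p}.
\end{equation}
The test in \cite{ZZMB} has $T_p$ in place of $L_p$. The two tests agree for $a\ge0$, and the choice does not affect the iterates.

Write $e_k:=\|\bar z^{(k)}-\bar z^*\|_\infty$. When $e_0>0$ and $T_p<1$, put
\[
K(\varepsilon_s):=\big\lceil(\log\varepsilon_s-\log e_0)/\log T_p\big\rceil .
\]
Theorem~2 of \cite{ZZMB} asserts that, under Assumption~\ref{asm}, some $k^*>K(\varepsilon_s)$ has $e_{k^*}<\varepsilon_s$.

\begin{theorem}\label{thm:main}
The condition
\begin{equation}\label{eq:cond}
|a|<1\quad\text{or}\quad\gamma|a|>1
\end{equation}
is equivalent to $L_p<1$. Thus it implies Assumption~\ref{asm}, and is equivalent to it for $a\ge0$. Under \eqref{eq:cond}, there is a unique MFE, and for all $k\ge1$,
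\begin{equation}\label{eq:bounds}
e_k\le L_p^k\,e_0,\qquad e_k\le\frac{L_p}{1-L_p}\,\Delta_k .
\end{equation}
Consequently, under \eqref{eq:cond}:
\begin{enumerate}
\item if $e_0>0$, there is a $k^*>K(\varepsilon_s)$ with $e_{k^*}<\varepsilon_s$, and for $a\ge0$ every iteration index $k^*>K(\varepsilon_s)$ has this property;
\item the algorithm stops, and its output has error at most $\varepsilon_s$.
\end{enumerate}
\end{theorem}

\subsection{Sharpness}

The next result is not needed for Theorem~\ref{thm:main}. It shows that the changes made for $a<0$ cannot be avoided.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Suppose that Assumption~\ref{asm} holds and \eqref{eq:cond} fails. Then there is no MFE, or $\bar z^{(0)}=\bar z^*$, or $e_k\ge|\nu_0|>0$ for all $k$. If $a=-1$, $\nu_0\ne0$, and $r\ne-1$, then Assumption~\ref{asm} holds and the last alternative occurs.
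\item Suppose that \eqref{eq:cond} holds. Take $r=1$ if $a\ge0$ and $r=-1$ if $a<0$. Then both bounds in \eqref{eq:bounds} are equalities. Hence, for $a<0$, $L_p$ cannot be replaced by $T_p$ in either bound.
\end{enumerate}
\end{proposition}

The discrepancy comes from the proof of \cite[Lemma~3]{ZZMB}, which uses $|\sum_s(\gamma h_p)^s|$ where $\sum_s|\gamma h_p|^s$ is required.

\section{Numerical Examples}
\label{sec:num}

Take $\gamma=1/2$, $b=1$, $c_u=2$, $\nu_0=1$, and $c_z=8-4a^2/3$ with $a^2<6$. Then $p=8$, $\theta=1/3$, $h_p=a/3$, and $\kappa=c_z/12$, which gives the following exact values.
\[
\begin{array}{c|c|c|c|c}
a&c_z&T_p&L_p&\text{MFE mean-field}\\\hline
1/2&23/3&19/22&19/22&(1/2)^t\\
9/4&5/4&11/12&11/12&(8/9)^t\\
-1/2&23/3&59/78&19/22&(-1/2)^t\\
-1&20/3&17/21&1&(-1)^t\\
-3/2&5&5/6&19/18&\text{none}
\end{array}
\]
Every row satisfies Assumption~\ref{asm}, and Theorem~\ref{thm:main} applies to the first three. In the fourth, the error never falls below $1$ unless $r=-1$. In the fifth, there is no bounded equilibrium to approximate.

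\section{Concluding Remarks and Future Directions}
\label{sec:conc}

In the scalar discounted game, an Euler equation identifies the equilibrium before any iteration is considered. For $|a|<1$ or $\gamma|a|>1$, convergence then reduces to a factorization and the triangle inequality. The argument relies on identical agents that track exactly their common mean. With heterogeneous agents, or a scaled target, the tracking term no longer drops out of the first variation. It would be useful to know how much of the simplification survives in those models.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Put $y_t:=z_t-x_t$ and $w_t:=u_t-v_t$. Then $y_{t+1}=ay_t+bw_t+\omega_t$ and $\EE y_0=0$. Let $Q:=\sum_t\gamma^t\EE[c_zy_t^2+c_uw_t^2]$. Since $v$ is bounded, $J$ is finite exactly when $Q$ is, and then
\begin{equation}\label{eq:split}
J=Q+c_u\sum_t\gamma^tv_t^2+2c_u\sum_t\gamma^tv_t\,\EE w_t .
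\end{equation}
With $D:=c_u+\gamma b^2p$ and $d_t:=w_t-apg_py_t$, expanding and using \eqref{eq:riccati} gives
\[
c_zy_t^2+c_uw_t^2+\gamma p(ay_t+bw_t)^2=py_t^2+Dd_t^2 .
\]
For square-integrable controls, $\EE(ay_t+bw_t)^2=\EE y_{t+1}^2-\sigma_w^2$. So the sum $Q_n$ of the first $n$ terms of $Q$ satisfies
\begin{equation}\label{eq:finite}
Q_n+\gamma^np\,\EE y_n^2=C_n+D\sum_{t<n}\gamma^t\EE d_t^2,
\end{equation}
where $C_n:=p\sigma_0^2+p\sigma_w^2\sum_{t=1}^n\gamma^t$. In particular, the feedback $d\equiv0$ has finite cost. For every law of finite cost, $\gamma^n\EE y_n^2\to0$ because $c_z>0$, and hence
\begin{equation}\label{eq:Q}
Q=C_\infty+D\sum_t\gamma^t\EE d_t^2 .
\end{equation}

\emph{Sufficiency.} Assume \eqref{eq:euler}. Since $b\,\EE w_t=\EE y_{t+1}-a\,\EE y_t$, the last sum in \eqref{eq:split} telescopes:
\[
b\sum_{t<n}\gamma^tv_t\,\EE w_t=a\gamma^nv_n\,\EE y_n\longrightarrow0 .
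\]
By \eqref{eq:split} and \eqref{eq:Q}, the unique minimizer of $J$ is therefore $d\equiv0$. Under this law $\EE y_{t+1}=h_p\EE y_t$, so $\EE y_t=0$ and $\EE z_t=x_t$ for all $t$.

\emph{Necessity.} At an MFE the cost is finite and $\EE z_t=x_t$, so $\EE u_t=v_t$. Fix $t$. Add a constant $\delta$ to $u_t$, add $-a\delta$ to $u_{t+1}$, and keep all other controls as the same random variables. This is a control law, since the old and new histories differ by known constants. The only state that changes is $z_{t+1}$, which moves by $b\delta$. As $\EE[z_{t+1}-x_{t+1}]=0$, the cost changes by
\[
2c_u\gamma^t(v_t-\gamma av_{t+1})\,\delta+O(\delta^2).
\]
Optimality forces \eqref{eq:euler}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mfe}]
Let $x\in\ell^\infty$ with $x_0=\nu_0$. If $\gamma|a|<1$, the bounded sequence $v$ satisfies \eqref{eq:euler} exactly when $v=0$, that is, when $x_t=\nu_0a^t$. If $\gamma|a|\ge1$, put $q_t:=x_t-\gamma ax_{t+1}$ and rearrange \eqref{eq:euler} as $q_{t+1}=aq_t$. Since $|a|>1$ and $q$ is bounded, this holds exactly when $q=0$, that is, when $x_t=\nu_0(\gamma a)^{-t}$.

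By Lemma~\ref{lem:euler}, there is thus a unique MFE if $\bar z^*$ is bounded, and none otherwise. It is unbounded exactly when $\nu_0\ne0$ and $1<|a|<1/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
The absolute values of the coefficients in \eqref{eq:T} sum to $L_p$, which gives the inequality. For $t\ge\tau$ the series in \eqref{eq:T} is geometric, which gives the first expression for $\varphi$. The second is the identity
\[
(r-h_p)(1-\gamma h_pr)-\kappa r=\theta(r-a)(1-\gamma ar).
\]
Indeed, by $h_p=a\theta$ and \eqref{eq:kappa}, both sides equal $\theta\,[-a+(1+\gamma a^2)r-\gamma ar^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $L_p=\varphi(1)$ if $a\ge0$, and $L_p=-\varphi(-1)$ if $a<0$. In both cases \eqref{eq:phi} gives
\begin{equation}\label{eq:gap}
1-L_p=\theta\,\frac{(1-|a|)(1-\gamma|a|)}{1-\gamma|h_p|},
\end{equation}
so $L_p<1$ is equivalent to \eqref{eq:cond}.

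Assume \eqref{eq:cond}. Theorem~\ref{thm:mfe} gives the unique MFE, with $|\rho|<1$. By \eqref{eq:phi}, $\varphi(\rho)=\rho$, and so $\Ts\bar z^*=\bar z^*$. Also $\bar z^{(k+1)}=\Ts\bar z^{(k)}$: these sequences agree up to time $k+1$, because \eqref{eq:alg} is \eqref{eq:T} with its geometric tail summed, and both are $(k+1)$-latent with ratio $r$. Lemma~\ref{lem:T} now gives $e_k\le L_pe_{k-1}$, and hence the first bound.

The difference $\bar z^{(k)}-\bar z^{(k-1)}$ is $k$-latent with $|r|\le1$, so its norm is $\Delta_k$. Thus $e_k\le L_pe_{k-1}\le L_p(\Delta_k+e_k)$, which is the second bound.

Since $e_k\to0$, a suitable $k^*$ exists. If $a\ge0$, every $k>K(\varepsilon_s)$ has $e_k\le T_p^ke_0<\varepsilon_s$. Finally, $\Delta_k\le e_k+e_{k-1}\to0$, so \eqref{eq:stop} is eventually met, and then $e_k\le\varepsilon_s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
1) Theorem~\ref{thm:main} excludes $a\ge0$, so $-1/\gamma\le a\le-1$. Suppose that an MFE exists and $\bar z^{(0)}\ne\bar z^*$. By Theorem~\ref{thm:mfe}, $\nu_0\ne0$ and $a\in\{-1,-1/\gamma\}$. Hence $\bar z^*_t=\nu_0(-1)^t$ and $r\ne-1$. Each $\bar z^{(k)}$ has a geometric tail with ratio in $(-1,1]$, so it has a limit $\ell$ as $t\to\infty$. Therefore
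\[
e_k\ge\max\{|\ell-\nu_0|,|\ell+\nu_0|\}\ge|\nu_0|.
\]
For $a=-1$, an MFE exists by Theorem~\ref{thm:mfe}, and \eqref{eq:gap} gives $T_p<L_p=1$. This proves the last claim.

2) Here $\rho=r|\rho|$ with $|\rho|<1$, so $e_0=|\nu_0|\sup_t(1-|\rho|^t)=|\nu_0|$. Since $\varphi(r)=rL_p$, Lemma~\ref{lem:T} gives $\bar z^{(k)}_t=L_p^k\nu_0r^t$ for $t\ge k$. As $\bar z^*_t\to0$, we get $e_k\ge L_p^ke_0$. Moreover, $\Delta_1=(1-L_p)e_0$, and $\Delta_k\le L_p^{k-1}\Delta_1$ by Lemma~\ref{lem:T}. Hence $L_p\Delta_k/(1-L_p)\le L_p^ke_0\le e_k$, and both bounds are equalities.
\end{proof}

\noindent\emph{Remark on Definition~\ref{def:mfe}.}
Equations \eqref{eq:split}--\eqref{eq:Q} hold for every $x\in\ell^\infty$ with $x_0=\nu_0$. Given a law of finite cost, replace each $d_t$ by the constant $\EE d_t$. This preserves $\EE y_t$ and $\EE w_t$, keeps the cost finite by \eqref{eq:finite}, and lowers it by $D\sum_t\gamma^t\operatorname{Var}(d_t)$. An optimal law therefore has deterministic $d_t$, so it is an affine feedback. For such a law $\EE\mu_t(z_t)=\mu_t(\EE z_t)$, and the two forms of consistency in Section~\ref{sec:model} coincide.

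\begin{thebibliography}{11}

\bibitem{HMC}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines, ``Large population stochastic dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~3, pp.~221--252, 2006.

\bibitem{LL}
J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol.~2, no.~1, pp.~229--260, 2007.

\bibitem{HCM}
M.~Huang, P.~E. Caines, and R.~P. Malham\'e, ``Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized $\varepsilon$-Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1560--1571, 2007.

\bibitem{MB}
J.~Moon and T.~Ba\c{s}ar, ``Discrete-time LQG mean field games with unreliable communication,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{ZZMB}
M.~A. uz~Zaman, K.~Zhang, E.~Miehling, and T.~Ba\c{s}ar, ``Approximate equilibrium computation for discrete-time linear-quadratic mean-field games,'' in \emph{Proc. American Control Conf.}, 2020, arXiv:2003.13195.

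\bibitem{ZZMB2}
M.~A. uz~Zaman, K.~Zhang, E.~Miehling, and T.~Ba\c{s}ar, ``Reinforcement learning in non-stationary discrete-time linear-quadratic mean-field games,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020, arXiv:2009.04350.

\bibitem{AZB}
S.~Aggarwal, M.~A. uz~Zaman, and T.~Ba\c{s}ar, ``Linear quadratic mean-field games with communication constraints,'' arXiv:2203.05686, 2022.

\bibitem{NCMH}
M.~Nourian, P.~E. Caines, R.~P. Malham\'e, and M.~Huang, ``Nash, social and centralized solutions to consensus problems via mean field control theory,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~639--653, 2013.

\bibitem{CH}
X.~Chen and M.~Huang, ``Linear-quadratic mean field control: The Hamiltonian matrix and invariant subspace method,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, arXiv:1801.02306.

\bibitem{Sargent}
T.~J. Sargent, \emph{Macroeconomic Theory}, 2nd~ed. Academic Press, 1987.

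\bibitem{Astrom}
K.~J. {\AA}str\"om, \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.

\end{thebibliography}

\end{document}
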